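# Gradient Flow Learns a Weak Linear Mode in Time $\varepsilon^{-4/3}$ in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** From small initialization, a bias-free two-layer ReLU network learns a scalar linear teacher as a linear network does, and it reaches a nearly minimum-norm representation. We show that both properties fail once the teacher has a second, weak output. We study a rank-two linear teacher with singular values $1$ and $\varepsilon$, Gaussian inputs, any fixed width $m\ge4$, and a generic small initialization. A linear network learns the weak mode along a sigmoid of duration $1/\varepsilon$. The ReLU network needs time of order $\varepsilon^{-4/3}$, and its progress grows like $t^3$. For sufficiently small initialization, the remaining loss then decays like $t^{-3/5}$. All three exponents come with matching upper and lower bounds. By time of order $\varepsilon^{-3}$ the weak mode is learned to vanishing relative error, yet the squared parameter norm exceeds its minimum by a constant independent of $\varepsilon$. The cause is the allocation of mass among neurons that is fixed while the first mode is learned. It turns the nonlinearity into a cubic penalty on the hidden layer alone.

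## 1 Introduction

A two-layer linear network trained from small weights learns the singular modes of its target one after another. A mode of strength $\varepsilon$ follows a logistic curve on the time scale $1/\varepsilon$ (Saxe et al., 2014; Gidel et al., 2019).

For scalar linear targets and symmetric inputs, bias-free ReLU networks behave in the same way (Zhang et al., 2025). Tsikouras et al. (2026) describe the resulting hidden layer at every width. Each neuron aligns with one of the two teacher poles, the parameter norm is nearly minimal, and the initialization determines each neuron's share of the mass at its pole. These shares do not affect the fitted function.

A scalar teacher, however, has only one mode. We ask:

> *Once the neurons have aligned with the first mode of a linear teacher, how do they learn the second?*

We keep the architecture and the Gaussian inputs, and add one weak output: $y(x)=(\theta_1^\top x,\ \varepsilon\,\theta_2^\top x)$.

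**A second output makes the shares matter.** To represent the second mode, the neurons must leave the line through $\theta_1$. Their nonlinear parts then cancel only if they split into groups with equal positive and negative mass. Generic shares admit no such split.

**Informal version of Theorems 1 and 2.** Fix $m\ge4$ and a generic, sufficiently small initialization. Count time $t$ from the onset of the weak mode. As $\varepsilon\to0$, the orders of magnitude are as follows, up to time of order $\varepsilon^{-3}$.

| | Linear dynamics | ReLU network |
|---|---|---|
| Duration of the rise | $\varepsilon^{-1}$ | $\varepsilon^{-4/3}$ |
| Loss reduction during the rise | $\varepsilon^3e^{\varepsilon t}$ | $\varepsilon^3(1+\varepsilon t)^3$ |
| Loss after the rise | exponential decay | $\varepsilon^{6/5}t^{-3/5}$ |
| Hidden weights off the first mode | $\varepsilon^{1/2}$ | $\varepsilon^{2/3}$, shrinking to $\varepsilon$ |
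| Weights of the second output | $\varepsilon^{1/2}$ | $\varepsilon^{1/3}$, growing to $1$ |
| Excess squared norm | tends to $0$ | $(\varepsilon^3t)^{2/5}$ |

**Why is the weak mode slow?** The ReLU loss is exactly the sum of two linear-network losses and an interaction term. Near the aligned state, the interaction is comparable to the cube of the angular spread of the hidden layer. It blocks the balanced growth of the two layers. The output weights must therefore grow against hidden features that barely move.

**Why does the norm grow?** Once the weak mode is represented, the interaction is the main source of error. The network reduces it by narrowing the hidden layer and enlarging the output weights to compensate.

**Summary of contributions.**

- *The learning curve has new, sharp exponents.* We prove two-sided bounds for the rise and for the tail.
- *The shares set a speed limit.* An explicit lower bound on the learning time depends on their subset-sum gap.
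- *The minimum-norm bias is fragile.* An arbitrarily weak second output produces a norm excess of order one.

## 2 Setup

**Teacher, model, and loss.** Let $X\sim N(0,I_d)$ with $d\ge2$, and let $\theta_1,\theta_2$ be orthonormal. With $\sigma=\mathrm{ReLU}$, set
$$
y(x)=Bx=\begin{pmatrix}\theta_1^\top x\\ \varepsilon\theta_2^\top x\end{pmatrix},\qquad
f_\Psi(x)=\sum_{j=1}^m A_j\sigma(w_j^\top x),\qquad
\mathcal L(\Psi)=\tfrac12\mathbb E\|f_\Psi(X)-y(X)\|^2 .
$$
Every rank-two linear teacher with two outputs has this form after rotating and rescaling the outputs. Write
$$
A_j=(a_j,c_j)\in\mathbb R^2,\qquad w_j=b_j\theta_1+z_j,\quad z_j\perp\theta_1,\qquad \rho=\|z\|.
$$
Norms of arrays are Euclidean. A network that fits only the first mode has loss $\varepsilon^2/2$. We call $\mathcal P=\varepsilon^2/2-\mathcal L$ the *progress* on the weak mode.

**The algorithm.** Both layers follow the gradient flow $\dot\Psi=-\nabla\mathcal L(\Psi)$ from $\Psi(0)=\alpha\bar\Psi$. Here $\bar\Psi$ is fixed and $\alpha>0$ is the initialization scale. Corollary 1 transfers the results to SGD.

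**Growing modes and shares.** Define
$$
G_j^0=\tfrac12(\bar a_j+\theta_1^\top\bar w_j),\qquad K_j^0=\tfrac12(\bar c_j+\theta_2^\top\bar w_j).
$$
Let $s_j=\operatorname{sign}G_j^0$, with sign classes $S_s=\{j:s_j=s\}$. The shares of Tsikouras et al. (2026) are
$$
\lambda_j=\frac{(G_j^0)^2}{\sum_{i\in S_{s_j}}(G_i^0)^2}.
$$
Put $n_j=s_j\sqrt{\lambda_j}$. The aligned state $\Psi^{\rm sel}$ has $a=b=n$, $c=0$ and $z=0$. Its *gap* is
$$
\gamma=\min_{\emptyset\ne I\subsetneq[m]}\Big|\sum_{j\in I}s_j\lambda_j\Big|.
$$

**Assumption 1 (Initialization).** No $\bar w_j$ is a multiple of $\theta_1$, and no $G_j^0$ vanishes. Each sign class has at least two neurons. The ratios $K_j^0/G_j^0$ are distinct within each class, and $\gamma>0$.

For i.i.d. centered Gaussian entries, every condition except the class sizes holds almost surely. The assumption then holds with probability $1-(m+1)2^{1-m}$.

We call a state *balanced* if $\|A_j\|=\|w_j\|$ for every $j$. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $\bar\Psi,\theta_1,\theta_2$. They never depend on $\varepsilon$, $\alpha$ or time.

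## 3 The weak mode rises cubically, then settles slowly

For a small constant $\delta>0$, define the onset time and the shifted trajectory by
$$
T_0=\frac2\varepsilon\log\frac{\delta\varepsilon}{\alpha},\qquad \Psi_t=\Psi(T_0+t).
$$

**Theorem 1 (Learning curve).** *Under Assumption 1 there are $\delta,\tau_\star,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $0<\alpha\le\varepsilon^2$.*

*(a) For $0\le t\le\varepsilon^{-4/3}$,*
$$
\mathcal P(\Psi_t)\asymp\varepsilon^3(1+\varepsilon t)^3 .
$$
*Moreover, $\mathcal L(\Psi_t)>\varepsilon^2/4$ whenever $t\le(\gamma/\varepsilon)^{4/3}/(2m^2)$.*

*(b) For $\varepsilon^{-4/3}\le t\le\tau_\star\varepsilon^{-3}$,*
$$
\mathcal L(\Psi_t)\gtrsim(\varepsilon^2/t)^{3/5}.
$$

*(c) Suppose also that $\alpha\le e^{-1/\varepsilon^2}$, or that $d=2$ and $\bar\Psi$ is balanced. Then, on the interval in (b),*
$$
\mathcal L(\Psi_t)\asymp(\varepsilon^2/t)^{3/5}.
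$$

The proof is in Appendices C–E. The delay $T_0$ also occurs in a linear network. When $\alpha$ is a fixed power of $\varepsilon$, it is only $O(\varepsilon^{-1}\log(1/\varepsilon))$. The new time scale $\varepsilon^{-4/3}$ then dominates the total training time.

### 3.1 Proof sketch

The exponents can be read from the scalar model $\frac12(cz-\varepsilon)^2+\kappa z^3$, with $c,z>0$.

**Phase I: alignment and onset.** The network fits the first mode and approaches $\Psi^{\rm sel}$. The variables $c$ and $z$ grow exponentially until they are of order $\varepsilon$. At that size the cubic term competes with the weak teacher.

**Phase II: why the rise is cubic.** The hidden variable equilibrates at $z\asymp\sqrt{\varepsilon c}$, while $\dot c\asymp\varepsilon z$. Hence $c\asymp\varepsilon^3t^2$ and $z\asymp\varepsilon^2t$. Their product reaches $\varepsilon$ at $t\asymp\varepsilon^{-4/3}$.

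**Phase III: why the tail is a power law.** Now $z\approx\varepsilon/c$, and the loss is of order $(\varepsilon/c)^3$. Thus $\dot c\asymp\varepsilon^3c^{-4}$ and $c\asymp(\varepsilon^3t)^{1/5}$.

**Why the rates hold at every width.** The true interaction is nonconvex, and neurons may rearrange during training. We therefore prove gradient inequalities that hold for every arrangement. They leave one possible stall, at loss $\varepsilon^2/4$, where only one sign class has learned the weak mode. An order-preservation argument excludes this stall under the hypothesis of (c).

## 4 Exact loss geometry

Define
$$
F_s=\sum_{j\in S_s}A_jw_j^\top,\qquad \psi_{ij}=\angle(s_iw_i,s_jw_j),\qquad k(\psi)=\sin\psi-\psi\cos\psi .
$$

**Proposition 1 (Two linear networks and an interaction).** *If every $w_j\ne0$, then*
$$
\mathcal L=\frac14\sum_{s=\pm}\|F_s-B\|^2+\mathcal E,\qquad
\mathcal E=\frac1{4\pi}\sum_{i,j}(A_i^\top A_j)\|w_i\|\|w_j\|\,k(\psi_{ij}).
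\tag{1}
$$

The four blocks of $F_s-B$ are, with sums over $S_s$,
$$
p_s=\sum a_jb_j-1,\quad u_s=\sum a_jz_j,\quad v_s=\sum c_jb_j,\quad e_s=N_s-\varepsilon\theta_2,\qquad\text{where } N_s=\sum c_jz_j .
$$

**Proposition 2 (A cubic penalty on one layer).** *Let $\kappa=\gamma^2/(24\pi m^3)$. On a sufficiently small closed ball $\mathcal U$ centered at $\Psi^{\rm sel}$, independent of $\varepsilon$,*
$$
|\mathcal E|+\|\nabla_{a,c}\mathcal E\|\lesssim\rho^3,\qquad\|\nabla_z\mathcal E\|\lesssim\rho^2,
\tag{2}
$$
$$
|\langle z,\nabla_z\mathcal E\rangle-3\mathcal E|+|\langle c,\nabla_c\mathcal E\rangle|\le\kappa\rho^3,
\tag{3}
$$
$$
\mathcal E\ge\kappa\rho^3-\tfrac1{12}\textstyle\sum_s\|u_s\|^2 .
\tag{4}
$$

When the gap is zero, the penalty can disappear. The next proposition gives the linear dynamics used for comparison in the introduction.

**Proposition 3 (Paired neurons).** *Suppose the neurons form pairs $(A,w),(-A,-w)$, with one member in each class. Suppose also that $a=b=n$, $z_j=c_j\theta_2$, and $\sum_{S_+}n_jc_j=0$. The flow preserves this form, and $N=\sum_{S_+}c_j^2$ satisfies*
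$$
\dot N=N(\varepsilon-N),\qquad\mathcal L=\tfrac12(\varepsilon-N)^2,\qquad\|\Psi\|^2=4+4N .
$$
*For every $m\ge4$, the minimum of $\|\Psi\|^2$ over exact fits is $4(1+\varepsilon)$.*

*Proofs.* See Appendix B.

## 5 Training moves away from minimum norm

A linear network conserves $\|c\|^2-\|z\|^2$. By (3) and (4), the interaction pulls $z$ inward without a matching pull on $c$, so this imbalance accumulates.

**Theorem 2 (Selected representation).** *Under the hypotheses of Theorem 1, for $\varepsilon^{-4/3}\le t\le\tau_\star\varepsilon^{-3}$,*
$$
\max_j\angle(w_j,s_j\theta_1)\lesssim\varepsilon^{2/3},\qquad
\|c\|\asymp(\varepsilon^3t)^{1/5},\qquad
\|\Psi_t\|^2-4(1+\varepsilon)\asymp(\varepsilon^3t)^{2/5}.
$$
*Under the additional hypothesis of Theorem 1(c), also $\|z\|\asymp(\varepsilon^2/t)^{1/5}$.*

*Proof.* See Appendices D and E.

Consider the time $t=\tau_\star\varepsilon^{-3}$ in the setting of Theorem 1(c). The loss is an $O(\varepsilon)$ fraction of the energy of the weak mode. Every neuron is within angle $O(\varepsilon)$ of the line through $\theta_1$, and the squared norm exceeds its minimum by a constant. Letting $\alpha\to0$ does not remove this excess.

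**Corollary 1 (SGD on a fixed dataset).** *Fix $\varepsilon$ and $\alpha$ as above. From $\alpha\bar\Psi$, run batch-size-one SGD with step $\eta$, sampling with replacement from $M$ Gaussian examples. As $M\to\infty$ and $\eta\to0$, with probability tending to one, all order-of-magnitude bounds of Theorems 1 and 2 hold with iterate $\lfloor(T_0+t)/\eta\rfloor$ in place of $\Psi_t$.*

*Proof.* See Appendix F.

## 6 Conclusion and limitations

The allocation selected while a ReLU network learns its first mode controls how it learns the next one. For generic shares, the time scale, the shape of the learning curve and the representation all differ from those of a linear network.

The results are asymptotic in $\varepsilon$ at fixed width. The gap is a minimum over $2^m-2$ subsets, so $\varepsilon_0$ may be very small for wide networks. We follow the flow up to time of order $\varepsilon^{-3}$ and do not identify its limit as $t\to\infty$. Without the hypothesis of Theorem 1(c), we have not excluded a pause near loss $\varepsilon^2/4$. The SGD statement is qualitative, and we report no experiments.

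## A Related work

**ReLU networks and linear teachers.** The closest work is Tsikouras et al. (2026). The growing modes, the shares and the cancellation condition behind our gap come from their scalar-output analysis, and Appendix C adapts their growing-mode argument. Tinaz et al. (2026) prove linear convergence for one output at width two, and study several outputs experimentally. Zhang et al. (2025) prove equivalence with a linear network for one output, under a rank-one initialization with equal class norms. To our knowledge, no earlier result gives the ReLU learning curve for a linear teacher of rank two.

**Mode-by-mode learning.** Sequential learning in linear networks is analyzed by Saxe et al. (2014), Gidel et al. (2019) and Martin et al. (2026). Li et al. (2026) prove collapse followed by splitting for two ReLU neurons with fixed output weights. Our exponents depend on training the output layer.

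**Cubic flatness.** The cubic cost of splitting a ReLU neuron appears in Zhou et al. (2021), Xu and Du (2023) and Tsikouras et al. (2026). Xu and Du derive from it a $t^{-3}$ rate for neurons that merge. Here the teacher requires the neurons to separate, and the cubic term resists them.

**Failure of norm minimization.** Razin and Cohen (2020) and Chistikov et al. (2023) give examples, in matrix completion and on particular finite datasets, where training prefers low rank to low norm. Our example uses the full Gaussian distribution and a linear target.

**Techniques.** Conditional positivity of the cubic kernel is classical (Micchelli, 1986). Appendix D uses Łojasiewicz's method of bounding trajectory length by a gradient inequality. Appendix E uses the standard comparison argument for cooperative differential equations.

## B The loss near the aligned state

**Proof of Proposition 1.** For vectors at angle $\phi$, the arc-cosine formula (Cho and Saul, 2009) states that
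$$
\mathbb E[\sigma(w_i^\top X)\sigma(w_j^\top X)]=\frac{\|w_i\|\|w_j\|}{2\pi}\big(\sin\phi+(\pi-\phi)\cos\phi\big).
$$
Within a class $\phi=\psi_{ij}$, and across classes $\phi=\pi-\psi_{ij}$. The expectation therefore equals
$$
\tfrac12\mathbf 1\{s_i=s_j\}\,w_i^\top w_j+\tfrac1{2\pi}\|w_i\|\|w_j\|k(\psi_{ij}).
$$
Expanding the loss and using $\mathbb E[\sigma(w^\top X)X]=w/2$ gives (1). ∎

Differentiating $\mathcal E$ gives
$$
\begin{aligned}
\nabla_{A_j}\mathcal E&=\frac1{2\pi}\sum_iA_i\|w_i\|\|w_j\|k(\psi_{ij}),\\
\nabla_{w_j}\mathcal E&=\frac1{2\pi}\sum_i(A_i^\top A_j)\Big(\frac{\|w_i\|}{\|w_j\|}\sin\psi_{ij}\;w_j-s_is_j\psi_{ij}w_i\Big).
\end{aligned}
\tag{5}
$$
The last bracket has components of size $\|w_i\|k(\psi_{ij})$ along $w_j$ and $\|w_i\|\psi_{ij}\sin\psi_{ij}$ orthogonal to it. Its norm is thus $O(\|w_i\|\psi_{ij}^2)$. Formula (5) also shows that $\nabla\mathcal L$ is locally Lipschitz where all $w_j\neq0$. For $j\in S_s$,
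$$
\begin{aligned}
\nabla_{a_j}(\mathcal L-\mathcal E)&=\tfrac12(p_sb_j+u_s^\top z_j),&
\nabla_{b_j}(\mathcal L-\mathcal E)&=\tfrac12(p_sa_j+v_sc_j),\\
\nabla_{c_j}(\mathcal L-\mathcal E)&=\tfrac12(v_sb_j+e_s^\top z_j),&
\nabla_{z_j}(\mathcal L-\mathcal E)&=\tfrac12(a_ju_s+c_je_s).
\end{aligned}
\tag{6}
$$
We write $\Pi$ for the orthogonal projection $(\Pi x)_j=n_j\sum_{i\in S_{s_j}}n_ix_i$ on arrays indexed by neurons.

**Proof of Proposition 2.** Let $\delta_0$ be the radius of $\mathcal U$. Since $\psi_{ij}\lesssim\rho$ and $k(\psi)=\psi^3/3+O(\psi^5)$, the bounds (2) follow from (1) and (5).

*Homogeneity.* With $\xi_j=z_j/b_j$,
$$
\tan^2\psi_{ij}=\frac{\|\xi_i-\xi_j\|^2+\|\xi_i\wedge\xi_j\|^2}{(1+\xi_i^\top\xi_j)^2},\qquad
\|\xi_i\wedge\xi_j\|\le\|\xi_i\|\|\xi_i-\xi_j\| .
$$
Replace $z$ by $\mu z$ and differentiate at $\mu=1$. Terms with $\xi_i=\xi_j$ vanish identically. For the others, $\psi_{ij}$ has logarithmic derivative $1+O(\rho^2)$, so $\|w_i\|\|w_j\|k(\psi_{ij})$ has logarithmic derivative $3+O(\rho^2)$. Hence $\langle z,\nabla_z\mathcal E\rangle=3\mathcal E+O(\rho^5)$. Also $|\langle c,\nabla_c\mathcal E\rangle|\lesssim\delta_0\rho^3$ by (2). This proves (3) for small $\delta_0$.

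*Coercivity.* Put $q_j=s_j\lambda_j$ and $\chi_j=z_j/n_j$. The same formula gives
$$
\mathcal E=\mathcal E_3(z)+O(\delta_0\rho^3),\qquad \mathcal E_3(z)=\frac1{12\pi}\sum_{i,j}q_iq_j\|\chi_i-\chi_j\|^3 .
$$
First suppose $\Pi z=0$, so that $\sum_{S_s}\lambda_j\chi_j=0$ for both signs. Let $t_j=\chi_j^\top X$. Since $\sum q_j=\sum q_jt_j=0$, the function $\phi(x)=\sum_jq_j|x-t_j|$ has compact support.

The function $\phi$ is the second derivative of $\frac16\sum q_j|x-t_j|^3$, and $\phi''$ has an atom of mass $2q_j$ at each $t_j$. Two integrations by parts give
$$
3\int\phi^2=\sum_{i,j}q_iq_j|t_i-t_j|^3 .
$$
Some interval between consecutive points $t_j$ has length $l\ge\max|t_i-t_j|/m$. On it, $\phi$ is affine with slope at least $2\gamma$ in absolute value. Thus $3\int\phi^2\ge\gamma^2l^3$. Averaging over $X$ yields
$$
\mathcal E_3(z)\ge2\kappa\max_{i,j}\|\chi_i-\chi_j\|^3\ge2\kappa\rho^3 .
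$$
The last step uses $\rho^2=\frac12\sum_s\sum_{i,j\in S_s}\lambda_i\lambda_j\|\chi_i-\chi_j\|^2$.

For general $z$, the function $\mathcal E_3-2\kappa\|\cdot\|^3$ is $O(\rho^2)$-Lipschitz on the ball of radius $\rho$. Moreover $\|\Pi z\|\le\|u\|+\delta_0\rho$, where $u=(u_+,u_-)$. Therefore
$$
\mathcal E\ge(2\kappa-C\delta_0)\rho^3-C\rho^2\|u\|\ge(2\kappa-C'\delta_0)\rho^3-\|u\|^2/12 .
$$
This proves (4) for small $\delta_0$. ∎

**Proof of Proposition 3.** The two members of each pair cancel in (1) and (5), so $\mathcal E$ and its gradient vanish. Also $p_s$, $u_s$ and $v_s$ vanish, and $e_s=(N-\varepsilon)\theta_2$. By (6), $a$ and $b$ are constant, $\dot c_j=\frac12(\varepsilon-N)c_j$, and $\dot z_j=\dot c_j\theta_2$. This proves the displayed formulas.

The odd part of any exact fit satisfies $\sum_jA_jw_j^\top=2B$. Hence $\|\Psi\|^2\ge2\sum_j\|A_j\|\|w_j\|\ge4\|B\|_*=4(1+\varepsilon)$. Two pairs with $N=\varepsilon$ attain this value, with the other neurons set to zero. ∎

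## C Phase I: alignment and onset

From here on, $\varepsilon$ is sufficiently small. A state is *planar* if every $w_j$ lies in $\operatorname{span}(\theta_1,\theta_2)$. By (5) and (6), planar states remain planar. The differences $\|A_j\|^2-\|w_j\|^2$ are conserved (Du et al., 2018), so balanced states remain balanced.

**Lemma C.1 (State at the onset).** *For a sufficiently small constant $\delta$ and all $\alpha\le\varepsilon^2$, no $w_j$ vanishes on $[0,T_0]$, and $\Psi_0=\Psi(T_0)$ has the following properties.*

- *(O1) $\|\Psi_0-\Psi^{\rm sel}\|\lesssim\varepsilon$ and $\mathcal P(\Psi_0)\asymp\varepsilon^3$.*
- *(O2) Any two neurons of one class can be ordered so that $c_i/a_i-c_j/a_j\gtrsim\varepsilon$ and $\theta_2^\top(z_i/b_i-z_j/b_j)\gtrsim\varepsilon$.*
- *(O3) $\Psi_0$ is within $O(\alpha)$ of a planar balanced state.*

*Proof.* Time is unshifted in this proof. Put
$$
G_j=\frac{a_j+b_j}2,\quad H_j=\frac{a_j-b_j}2,\quad\Gamma_s=\sum_{S_s}G_j^2,\quad x=(c,z),\quad\ell=\alpha e^{\varepsilon t/2},\quad R=\min\{1,\alpha e^{t/2}\}.
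$$
On $[0,T_0]$ we have $\ell\le\min\{R,\delta\varepsilon\}$ and $\int_0^t\ell^2\le\delta\ell(t)$.

*Bootstrap.* We argue up to the first failure of
$$
\|(H,x)\|\le C_0\ell,\qquad R/C_0\le s_jG_j\le C_0R,\qquad w_j\neq0 .
$$
Until $\delta$ is fixed, constants in $O(\cdot)$ may depend on $C_0$ but not on $\delta$.

Since $s_jw_j=|G_j|\theta_1+O(\ell)$, we have $\psi_{ij}=O(\ell/R)$. By (5), $\nabla\mathcal E=O(R\ell^2)$. Also $p_s=\Gamma_s-1+O(\ell^2)$ and $u_s,v_s=O(R\ell)$. Thus (6) gives
$$
\dot G_j=\tfrac12\big(1-\Gamma_s+O(\ell^2)\big)G_j,\qquad\dot H_j=\tfrac12(\Gamma_s-1)H_j+O(\ell^2).
$$
In particular $\frac{d}{dt}\Gamma_s^{-1}=1-(1+O(\ell^2))\Gamma_s^{-1}$. Integration yields
$$
\Gamma_s^{-1}=e^{O(\delta\ell)}\big(1+(\Gamma_s(0)^{-1}-1)e^{-t}\big),\qquad G_j=e^{O(\delta\ell)}\sqrt{\Gamma_s}\,n_j .
$$
It follows that $\Gamma_s\asymp R^2$ and $\Gamma_s\le1+O(\delta\ell)$, and hence $\|H\|\le2\|H(0)\|+O(\delta\ell)$.

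Now $a_j$ and $b_j$ both equal $\sqrt{\Gamma_s}\,n_j+O(\ell)$. On class $s$, (6) becomes
$$
\dot x=-\tfrac12\Gamma_s\Pi x+\tfrac\varepsilon2Jx+O(\ell^2),\qquad J(c_j,z_j)=(\theta_2^\top z_j,\ c_j\theta_2).
\tag{7}
$$
The operator $J$ is symmetric, commutes with $\Pi$, and has eigenvalues in $\{-1,0,1\}$. The propagator of (7) from $t'$ to $t$ has norm at most $e^{\varepsilon(t-t')/2}$, so the error term contributes $O(\delta\ell)$. Hence $\|x\|\le\ell\|\bar\Psi\|+O(\delta\ell)$. Choosing $C_0$ large and then $\delta$ small strictly improves the first two bootstrap conditions.

For the third, note that $\ell/R=\max\{\ell,e^{-(1-\varepsilon)t/2}\}$. After a constant time, this gives $|b_j|\gtrsim R$. Before that time, (7) gives $z_j=\alpha(\bar z_j+O(\varepsilon))$ with $\bar z_j\ne0$. Thus $\|w_j\|\asymp R$ throughout, and the bootstrap closes.

*The endpoint.* Since $\alpha\le\varepsilon^2$, we have $T_0\ge\frac1{2\varepsilon}\log\frac1\alpha$. On $[T_0/2,T_0]$, therefore, $\Gamma_s\ge3/4$. On this interval $\Gamma_s-1$ and $\Pi x$ are damped at rate at least $1/4$, with forcing $O(\ell^2)$. Both are $O(\ell^2)$ at $T_0$, and so are $p_s$, $u_s$ and $v_s$.

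Let $\tilde K=(I-\Pi)K^0$. Apply $I-\Pi$ to (7) and keep the eigenvalue $1$ of $J$. The other eigenspaces contribute $O(\alpha)$, which is $O(\delta\ell)$ at $T_0$ once $\varepsilon\le\delta^2$. At $T_0$, where $\ell=\delta\varepsilon$, we obtain
$$
a_j,b_j=n_j+O(\ell),\qquad c_j=\ell(\tilde K_j+O(\delta)),\qquad z_j=\ell(\tilde K_j\theta_2+O(\delta)).
$$
By Assumption 1, the numbers $\tilde K_j/n_j$ are distinct within each class. In particular $\tilde K\ne0$. By (1), $\mathcal P=\frac\varepsilon2\ell^2(\|\tilde K\|^2+O(\delta))$. Fixing $\delta$ small proves (O1) and (O2).

*Distance to a planar balanced state.* Let $w^\perp$ collect the components of the hidden weights orthogonal to $\theta_1$ and $\theta_2$. The first term of (1) can only decrease $\|w^\perp\|$. By (5) and $\|w_j\|\asymp R$, we get $\frac d{dt}\|w^\perp\|^2\le C\ell\|w^\perp\|^2$. Since $\int_0^{T_0}\ell\le2\delta$, it follows that $\|w^\perp(T_0)\|\lesssim\alpha$. The conserved differences $\|A_j\|^2-\|w_j\|^2$ are $O(\alpha^2)$. Projecting each $w_j$ onto the plane and rescaling it proves (O3). ∎

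## D Phases II and III: the rise and the tail

### D.1 Gradient inequalities

Consider states in $\mathcal U$ with $\mathcal P\ge0$. By (1) and (4),
$$
\mathcal L\ge\tfrac16\textstyle\sum_s\|F_s-B\|^2+\kappa\rho^3,\qquad\text{so}\qquad\|F_s-B\|\lesssim\varepsilon,\quad\rho\lesssim\varepsilon^{2/3}.
\tag{8}
$$
Expanding $\|e_s\|^2$ in (1), and then maximizing over $\rho$, gives
$$
\mathcal P\le\frac\varepsilon2\|c\|\rho-\kappa\rho^3\le\frac{(\varepsilon\|c\|)^{3/2}}{\sqrt{54\kappa}} .
\tag{9}
$$
Write $c_s=(c_j)_{j\in S_s}$ and
$$
g=\|\nabla\mathcal L\|,\qquad\zeta=\varepsilon+(\varepsilon g)^{1/4},\qquad\Delta=\operatorname{dist}\big(\mathcal L,\{0,\varepsilon^2/4,\varepsilon^2/2\}\big).
$$

**Lemma D.1.** *There is a constant $\delta_1>0$ such that the following hold at all such states.*

1. *$\rho\lesssim\zeta$.*
2. *$\Delta\lesssim\zeta^3$.*
3. *If $\min_s\|c_s\|\gtrsim\varepsilon^{1/3}$, then $\mathcal L\lesssim\zeta^3$.*
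4. *If $\|c\|\le\delta_1\varepsilon^{1/3}$ and $\mathcal P\gtrsim\varepsilon^3$, then $g\gtrsim\varepsilon\mathcal P^{1/3}$.*
5. *Along the flow, $\frac d{dt}(\|c\|^2-\rho^2)\ge-Cg^2$.*

*Proof.* In (6), multiply the $c_j$-equation by $a_j$ and the $z_j$-equation by $b_j$, and sum over $S_s$. With (2), this gives
$$
(1+p_s)v_s+e_s^\top u_s=O(g+\rho^3),\qquad(1+p_s)u_s+v_se_s=O(g+\rho^2).
$$
Put $h=g+\rho^3+\varepsilon\rho^2$. Since $p_s$ and $e_s$ are $O(\varepsilon)$, we get $\|u_s\|\lesssim g+\rho^2$ and $|v_s|\lesssim h$. Substituting back into (6),
$$
\|u_s\|+\|c_s\|\|e_s\|\lesssim g+\rho^2,\qquad|p_s|+|v_s|+\max_{j\in S_s}|e_s^\top z_j|\lesssim h .
\tag{10}
$$
In particular $|e_s^\top N_s|\lesssim\|c_s\|h$. Next, (3), (4) and (6) give
$$
\langle z,\nabla_z\mathcal L\rangle\ge2\kappa\rho^3+\tfrac12\sum_se_s^\top N_s,\qquad
\langle c,\nabla_c\mathcal L\rangle\le\kappa\rho^3+\tfrac12\sum_s(v_s^2+e_s^\top N_s).
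\tag{11}
$$
The first inequality implies
$$
\rho^3\lesssim g\rho+\textstyle\sum_s|e_s^\top N_s| .
\tag{12}
$$

*Part 1.* Suppose $\rho\ge\Lambda\zeta$ with $\Lambda\ge1$. Then $\varepsilon h\le3\rho^4/\Lambda$. Since $\rho^2\le\varepsilon$, also $g\le\rho^2/\Lambda$. Using $\|N_s\|\lesssim\varepsilon$ and (10),
$$
|e_s^\top N_s|^2\lesssim(\varepsilon\|e_s\|)(\|c_s\|h)\lesssim\rho^2\,\varepsilon h\lesssim\rho^6/\Lambda .
$$
Now (12) gives $\rho^3\lesssim\rho^3/\sqrt\Lambda$, so $\Lambda$ is bounded.

*Parts 2 and 3.* Both are trivial if $\zeta\ge\varepsilon^{2/3}$. Otherwise $g\le\zeta^4/\varepsilon\le\zeta^2$. Part 1, (2) and (10) then give
$$
\mathcal L=\tfrac14\textstyle\sum_s\|e_s\|^2+O(\zeta^3),\qquad\|c_s\|\|e_s\|\lesssim\zeta^2,\qquad\|N_s\|\|e_s\|\lesssim\zeta^3 .
$$
Since $N_s-e_s=\varepsilon\theta_2$, one of $\|N_s\|$ and $\|e_s\|$ is at least $\varepsilon/2$. The other is then $O(\zeta^3/\varepsilon)$. Thus $\|e_s\|^2$ is within $O(\zeta^3)$ of $0$ or of $\varepsilon^2$, which proves part 2. Under the hypothesis of part 3, $\|e_s\|^2\lesssim\zeta^4\varepsilon^{-2/3}\le\zeta^3$ for both signs.

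*Part 4.* By (8), a small $\delta_1$ ensures $\|N_s\|\le\varepsilon/2$, and so $\|e_s\|\ge\varepsilon/2$. Then (9) and (10) give
$$
\varepsilon^2\lesssim\mathcal P^{2/3}\lesssim\varepsilon\|c\|\lesssim g+\rho^2 .
$$
If $g\ge\rho^2$, the claim follows. Otherwise $\varepsilon\lesssim\mathcal P^{1/3}\lesssim\rho$ and $\|c\|\lesssim\rho^2/\varepsilon$. Now (12) reads $\rho^3\lesssim g(\rho+\|c\|)+\|c\|\rho^3$. The last term can be absorbed because $\|c\|\le\delta_1\varepsilon^{1/3}$. Hence $\rho^3\lesssim g\rho^2/\varepsilon$, and $g\gtrsim\varepsilon\rho\gtrsim\varepsilon\mathcal P^{1/3}$.

*Part 5.* By (11), the derivative is at least $2\kappa\rho^3-\sum_sv_s^2$. By (10), $v_s^2\lesssim g^2+\rho^4$, and the term $\rho^4$ is absorbed. ∎

### D.2 Integration along the trajectory

The following steps apply to any flow whose starting point satisfies (O1). Recall that $\dot{\mathcal P}=g^2$.

**Step 1: the flow stays in $\mathcal U$.** Fix $0<t\le\varepsilon^{-3}$, no later than the first exit from $\mathcal U$. Let $\mu=\Lambda(\varepsilon^2/t)^{3/5}\ge\Lambda\varepsilon^3$, where $\Lambda$ is a large constant.

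At times when $\Delta\ge\mu$, Lemma D.1(2) gives $g\gtrsim\Delta^{4/3}/\varepsilon$. We change variables to the monotone quantity $\mathcal L$. The total duration of these times is at most
$$
C\varepsilon^2\int_\mu^\infty x^{-8/3}dx\le t/4,
$$
and the length traveled during them is at most $C\varepsilon\int_\mu^\infty x^{-4/3}dx\lesssim\varepsilon\mu^{-1/3}$.

Over the remaining times, $\int g^2\le4\mu$. The length traveled there is at most $2\sqrt{t\mu}$. Adding the two lengths,
$$
\int_0^tg\lesssim(\varepsilon^3t)^{1/5}.
\tag{13}
$$
By (O1), the flow stays in $\mathcal U$ until $\tau_\star\varepsilon^{-3}$, for a small constant $\tau_\star\le1$.

The remaining times occupy at least half of $[t/2,t]$. Hence there is $t'\in[t/2,t]$ at which $\Delta<\mu$ and $g^2\le16\mu/t$. At that time,
$$
\Delta\lesssim(\varepsilon^2/t)^{3/5},\qquad\rho\lesssim\zeta\lesssim(\varepsilon^2/t)^{1/5}.
\tag{14}
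$$

**Step 2: proof of Theorem 1(a).** By (O1) and Cauchy–Schwarz,
$$
\|c(t)\|\le C\varepsilon+\sqrt{t\,\mathcal P(t)} .
\tag{15}
$$
Inserting (9) gives $\|c\|\lesssim\varepsilon+t^{1/2}(\varepsilon\|c\|)^{3/4}$, so $\|c\|\lesssim\varepsilon(1+\varepsilon t)^2$. Another use of (9) gives $\mathcal P\lesssim\varepsilon^3(1+\varepsilon t)^3$.

By this bound on $\|c\|$, Lemma D.1(4) applies up to a small constant multiple of $\varepsilon^{-4/3}$. It gives $\frac d{dt}\mathcal P^{1/3}\gtrsim\varepsilon^2$, which is the matching lower bound. Monotonicity of $\mathcal P$ extends that bound to $t\le\varepsilon^{-4/3}$.

Finally, suppose $\mathcal P(t)=\varepsilon^2/4$ at some $t\le\varepsilon^{-4/3}$. Then (9) gives $\|c\|\ge\frac32(\kappa\varepsilon)^{1/3}$, and (15) gives $t\ge(9-o(1))\kappa^{2/3}\varepsilon^{-4/3}$. Since $9(24\pi)^{-2/3}>1/2$ and $\gamma\le1$, the explicit bound follows.

**Step 3: proof of Theorem 1(b).** If $\|e_+\|\ge\varepsilon/2$, then $\mathcal L\gtrsim\varepsilon^2$ by (8). Otherwise $\|c\|\rho\ge\varepsilon/2$, and (8) gives $\mathcal L\gtrsim(\varepsilon/\|c\|)^3$. For $t\ge\varepsilon^{-4/3}$, (O1) and (13) give $\|c\|\lesssim(\varepsilon^3t)^{1/5}$. In both cases $\mathcal L\gtrsim(\varepsilon^2/t)^{3/5}$.

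**Step 4: the first three claims of Theorem 2.** The angle bound follows from (8). Let $t\ge\varepsilon^{-4/3}$ and take $t'$ from (14). Step 2 gives $\mathcal P(t')\gtrsim\varepsilon^2$. By (9),
$$
\|c(t')\|\gtrsim\varepsilon/\rho(t')\gtrsim(\varepsilon^3t)^{1/5}.
$$
Lemma D.1(5) and (8) give $\|c(t)\|^2\ge\|c(t')\|^2-O(\varepsilon^{4/3})$. Since $(\varepsilon^3t)^{2/5}\ge\varepsilon^{2/3}$, we conclude that $\|c(t)\|\asymp(\varepsilon^3t)^{1/5}$.

For the norm, use the identity
$$
\|\Psi\|^2=4+2(p_++p_-)+\|a-b\|^2+\|c\|^2+\rho^2 .
$$
Here $|p_s|+\rho^2\lesssim\varepsilon$ by (8), and $\|a-b\|\lesssim(\varepsilon^3t)^{1/5}$ by (13). The claimed order of the norm excess follows. ∎

## E Both sign classes learn the weak mode

**Lemma E.1.** *Consider a planar balanced flow whose starting point satisfies (O1) and (O2). There is a constant $C_1$ such that $\min_s\|c_s\|\gtrsim\varepsilon^{1/3}$ for $C_1\varepsilon^{-4/3}\le t\le\varepsilon^{-3/2}$.*

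*Proof.* Identify the plane with $\mathbb R^2$ through the basis $\theta_1,\theta_2$, and regard $N_s$ and $u_s$ as scalars. With $\omega(\vartheta)=(\cos\vartheta,\sin\vartheta)$, write
$$
w_j=s_jr_j\,\omega(\vartheta_j),\qquad A_j=s_jr_j\,\omega(\varphi_j).
$$
For $t\le\varepsilon^{-3/2}$, (8) and (13) give $r_j\asymp1$, $|\vartheta_j|\lesssim\varepsilon^{2/3}$ and $|\varphi_j|\lesssim\varepsilon^{3/10}$.

*A common potential.* Fix a class $s$. By (1), each of its neurons obeys $(\dot\vartheta_j,\dot\varphi_j)=-\nabla\Phi(\vartheta_j,\varphi_j)$, with the same time-dependent potential
$$
\Phi(\vartheta,\varphi)=\tfrac12\omega(\varphi)^\top(F_s-B)\,\omega(\vartheta)+\frac1{2\pi}\sum_iss_ir_i^2\cos(\varphi-\varphi_i)\,k(|\vartheta-\vartheta_i|).
$$
Near zero, $x\mapsto k(|x|)$ is $C^2$, with second derivative in $[0,2|x|]$. Let $D$ be the diameter of $\{\vartheta_j:j\in S_s\}$. On the convex hull of the points $(\vartheta_j,\varphi_j)$, $j\in S_s$,
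$$
-\Phi_{\vartheta\varphi}=\tfrac12(\varepsilon-N_s)+o(\varepsilon),\qquad
|\Phi_{\varphi\varphi}|\lesssim g+\varepsilon^{5/3},\qquad
\Phi_{\vartheta\vartheta}\le C(\varepsilon+D).
\tag{16}
$$
The first estimate follows from (8). For the second, $\Phi_{\varphi\varphi}=-\Phi$ and $|\Phi|\lesssim|p_s|+|v_s|+\varepsilon^{5/3}$, and we apply (10). For the third, neurons of the opposite class contribute nonpositive terms.

*Order preservation.* For $i,j\in S_s$, put $U=\vartheta_i-\vartheta_j$ and $V=\varphi_i-\varphi_j$. With bars denoting averages over the segment between the two neurons,
$$
\dot U=-\bar\Phi_{\vartheta\vartheta}U-\bar\Phi_{\vartheta\varphi}V,\qquad
\dot V=-\bar\Phi_{\vartheta\varphi}U-\bar\Phi_{\varphi\varphi}V .
$$
Consider an interval $[t_0,t]$ on which $N_s\le\varepsilon/2$. There $-\bar\Phi_{\vartheta\varphi}\ge\varepsilon/8$, so the quadrant $\{U,V>0\}$ is invariant. By (13) and (16), $\int_0^{\varepsilon^{-3/2}}|\bar\Phi_{\varphi\varphi}|=o(1)$. A pair that is in the quadrant at $t_0$ therefore satisfies
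$$
V(t)\ge\tfrac12V(t_0)+\frac\varepsilon{16}\int_{t_0}^tU .
\tag{17}
$$
The Cauchy–Binet formula relates these pairs to $N_s$:
$$
\sum_{\substack{i<j\\ i,j\in S_s}}r_i^2r_j^2\sin(\vartheta_i-\vartheta_j)\sin(\varphi_i-\varphi_j)=\det F_s=(1+p_s)N_s-u_sv_s=N_s+O(\varepsilon^2).
\tag{18}
$$

*The class reaches $N_s=\varepsilon/2$.* Initially $N_s=O(\varepsilon^2)$. By (O2), every pair can be ordered so that $U(0),V(0)\gtrsim\varepsilon$. All pairs keep their order until $N_s$ first equals $\varepsilon/2$.

Take the extreme pair, for which $U=D$. Let $W\le V$ be the right side of (17) with $t_0=0$. Then
$$
\dot U\ge\frac\varepsilon8W-C(\varepsilon+U)U,\qquad\dot W=\frac\varepsilon{16}U .
$$
Choose small positive constants $\mu_0\gg\mu_1\gg\mu_2$, and set
$$
\underline U=\mu_1\varepsilon(1+\mu_2\varepsilon t),\qquad\underline W=\mu_0\varepsilon(1+\mu_2\varepsilon t)^2 .
$$
These functions start strictly below $U$ and $W$. They satisfy $\dot{\underline U}<\frac\varepsilon8\underline W-C(\varepsilon+\underline U)\underline U$ and $\dot{\underline W}<\frac\varepsilon{16}\underline U$. A first contact is therefore impossible, and $UV\gtrsim\varepsilon^5t^3$. Every term on the left of (18) is positive, so $N_s$ reaches $\varepsilon/2$ by a time $C_1\varepsilon^{-4/3}$.

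*The output weights stay large.* Take any later $t\le\varepsilon^{-3/2}$. If $N_s(t)\ge\varepsilon/2$, then $\|c_s\|\ge\varepsilon/(2\rho)\gtrsim\varepsilon^{1/3}$.

Otherwise, let $t_0<t$ be the last time at which $N_s=\varepsilon/2$. By (18), some pair has $U,V>0$ and $UV\gtrsim\varepsilon$ at $t_0$. Since $U\lesssim\varepsilon^{2/3}$, we get $V(t_0)\gtrsim\varepsilon^{1/3}$. Now (17) gives $\|c_s(t)\|\gtrsim V(t)\gtrsim\varepsilon^{1/3}$. ∎

**Proof of Theorem 1(c).** First take a flow as in Lemma E.1. On the interval given there, Lemma D.1(3) shows that $g\gtrsim\varepsilon^{5/3}$ as long as $\mathcal L\ge\varepsilon^2/10$. Since $\dot{\mathcal L}=-g^2$, we have $\mathcal L\le\varepsilon^2/10$ at time $t_2=C_2\varepsilon^{-4/3}$, for a constant $C_2$. This applies directly when $d=2$ and $\bar\Psi$ is balanced.

Now suppose $\alpha\le e^{-1/\varepsilon^2}$. Start a second flow from the planar balanced state given by (O3). That state also satisfies (O1) and (O2). Both flows remain in $\mathcal U$, where $\nabla\mathcal L$ is Lipschitz uniformly in $\varepsilon$. By Grönwall's inequality, their distance at $t_2$ is at most $C\alpha e^{C\varepsilon^{-4/3}}=o(\varepsilon^2)$.

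In both cases $\mathcal L(\Psi_{t_2})\le\varepsilon^2/8$, so $\Delta=\mathcal L$ from $t_2$ onward. For $t\ge2t_2$, (14) gives
$$
\mathcal L(\Psi_t)\le\mathcal L(\Psi_{t'})\lesssim(\varepsilon^2/t)^{3/5}.
$$
For $t\le2t_2$, the same bound follows from $\mathcal L\le\varepsilon^2/2$. ∎

**The last claim of Theorem 2.** By (8) and Theorem 1(c), $\rho\lesssim\mathcal L^{1/3}\lesssim(\varepsilon^2/t)^{1/5}$. By (9) and Step 4, $\rho\ge2\mathcal P/(\varepsilon\|c\|)\gtrsim(\varepsilon^2/t)^{1/5}$. ∎

## F Single-example SGD on a fixed dataset

**Proof of Corollary 1.** The horizon $T_0+\tau_\star\varepsilon^{-3}$ is fixed, and no hidden weight vanishes before it. Take a compact tube around the trajectory on which $\nabla\mathcal L$ is Lipschitz, and stop SGD when it leaves the tube. Constants in this proof may depend on $\varepsilon$ and $\alpha$.

On the tube, each coordinate of a sample gradient is a finite linear combination, with bounded coefficients, of entries of $xx^\top\mathbf 1\{u^\top x>0\}\mathbf 1\{v^\top x>0\}$. As $u$ and $v$ vary, these entries form a VC-subgraph class with an integrable envelope. Such a class obeys the uniform law of large numbers (van der Vaart and Wellner, 1996, Theorems 2.4.3 and 2.6.7). Hence the empirical gradient converges to $\nabla\mathcal L$ uniformly on the tube as $M\to\infty$.

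Given the dataset, the accumulated sampling error is a martingale with second moment $O(\eta M^{-1}\sum_i\|X_i\|^4)$. By Doob's inequality, its maximum tends to zero in probability. The discrete Grönwall inequality now shows that SGD converges to the flow, uniformly on the horizon and in probability.

For fixed $\varepsilon$, every comparison function in Theorems 1 and 2 is bounded away from zero on its time interval. The bounds therefore transfer after changing their constants by a factor of two. ∎
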